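# On the Value of Each Retransmission for Age of Information with Interference Cancellation and without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes that obtain updates at random, at a total rate of $\lambda$ per slot, and may send each update at most $k$ times over a slotted collision channel without feedback. We determine, up to constant factors, the least amount by which the average age of information (AoI) can exceed the value $n/\lambda$ imposed by the sources. The minimum is over all policies, including those that use node identities, a common clock and shared randomness. With ideal interference cancellation, no erasures, and $\lambda$ strictly between two consecutive cuckoo-hashing thresholds $\lambda_{d-1}$ and $\lambda_d$, the excess is of order $n$ for $k<d$ and of order $n^{1/(d\,2^{k-d})}$ for $k\ge d$. Every copy beyond the $d$-th thus takes a square root of the excess, and $\log_2\log n+O(1)$ copies are necessary and sufficient to keep it bounded. With cancellation, erasure probability $\varepsilon>0$ and $\lambda<1$, the order is $1+n\varepsilon^k$. Without cancellation it is $n$ for every $k$.

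## I. Introduction

Age of information measures how old the newest report held by a gateway is [2]. Many sensor networks have no return link, so a node can protect a report only by repeating it blindly. Munari [1] asked whether this is worthwhile when readings arrive at random times. He optimized slotted ALOHA with one access probability for fresh packets and one for stale packets. In that family, repetitions help at low load if the channel erases packets, and never on a pure collision channel.

Richer access rules have been studied since. Zhu et al. [3] review this work and show that, when updates are generated at will and there are no channel errors, the best backoff-type ALOHA has age about $2.156\,n$. A second line of work combines repetitions with successive interference cancellation (SIC) [4], [5], and evaluates the age of particular schemes of this kind [6]–[8]. These schemes spread the copies of a packet over a single frame or window. To our knowledge, the best age achievable with a given number of copies has not been determined.

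We answer this question up to constant factors, for all feedback-free policies. With a total rate of $\lambda$ updates per slot, the information at the nodes is itself about $n/\lambda$ slots old. We study the *excess* over this value, which is the part that a protocol controls. For an ideal SIC receiver on the pure collision channel, we prove that its minimum with at most $k$ copies per update is

$$
\Theta\big(n^{1/(d\,2^{k-d})}\big),\qquad \lambda_{d-1}<\lambda<\lambda_d,\quad k\ge d,
$$

where $\lambda_1=0$, $\lambda_2=1/2$, $\lambda_3\approx0.9179$, and so on. The constants do not depend on $k$. The first $d$ copies are needed to carry the load. The remaining ones should be sent after doubly exponentially growing delays, and each halves the exponent. In comparison, $k$ copies spread uniformly over one frame cannot do better than $n^{1/k}$. We also settle the cases $k<d$, $\lambda>1$, a channel with erasures and $\lambda<1$, and a receiver without SIC. Theorem 1 collects the results.

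Several ingredients come from earlier work. The first $d$ copies use spatial coupling [9], whose thresholds $\lambda_d$ are known in random access [10] and in hashing [11]. We analyze it with a potential argument in the manner of [12]. Packets with identical slot choices are a known cause of error floors [13]. Doubly exponential decay is familiar from multilevel hashing and parallel load balancing [14], [15], where each round reacts to the outcome of the previous one. Here the nodes never learn an outcome.

## II. System Model and Preliminaries

Time is divided into slots $t=1,2,\dots$ At the start of each slot, each of $n$ nodes independently generates an update with probability $\alpha=\lambda/n$. The load $\lambda>0$ is fixed and $n$ is large.

In every slot, a node is silent or sends a copy of one of the updates it has generated so far. A *policy* makes this choice as an arbitrary function of the node's identity, the slot index, the node's own arrivals and a random seed. The seed is known to all nodes, is independent of arrivals and channel, and also supplies any private randomness. There is no feedback and no sensing. A policy has *budget* $k$ if it sends no update more than $k$ times.

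As in [1], each copy is erased independently with probability $\varepsilon\in[0,1)$, and an erased copy causes no interference. The *pattern* of an update is the set of slots that hold its unerased copies. We consider two gateways.

- The *plain receiver* decodes the slots that hold exactly one unerased copy.
- The *SIC receiver* stores all slots and cancels all copies, past and future, of every decoded update. Whenever a slot is left with exactly one copy, it decodes that copy. Processing takes no time.

A *stopping set* is a set of updates such that no slot received so far lies in exactly one of their patterns. SIC leaves the largest stopping set undecoded. For both receivers, removing updates never delays the decoding of the others. We call this property *monotonicity*.

Let $g_i(t)$ be the last slot up to $t$ in which node $i$ generated an update. Let $\tau_i(t)$ be the freshest time stamp of that node decoded by the end of slot $t$. Both start at $0$. With the convention of [1], the age averaged over slot $t+1$ is $t-\tau_i(t)+3/2$. Since $\mathbb E[t-g_i(t)]\to1/\alpha-1$, the average AoI is

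$$
\bar\Delta=\frac1\alpha+\frac12+\bar R,\qquad 
\bar R=\limsup_{\mathcal T\to\infty}\frac1{n\mathcal T}\sum_{i=1}^n\sum_{t=1}^{\mathcal T}\mathbb E[g_i(t)-\tau_i(t)].
$$

The difference $g_i-\tau_i$ is the age gain of [16]. We define the *excess age* as $\mathcal E=\bar\Delta-1/\alpha\ge1/2$.

For an update $u$ generated in slot $g$, we use three quantities:

- $Y_u$ is the time since the previous update of the same node.
- $T_u$ is its decoding delay, so that $u$ is decoded at the end of slot $g+T_u$ (possibly $T_u=\infty$).
- $Z_u\le T_u$ is the delay until $u$ or a later update of that node is decoded.

The gain $g_i(t)-\tau_i(t)$ is the sum of $Y_u$ over the updates with $\tau_i(t)<g\le t$. Hence *each update adds $Y_u$ to the gain in each of the $Z_u$ slots starting at $g$*.

*Notation:* The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O,\Omega,\Theta$, depend only on $\lambda$ and $\varepsilon$. We assume throughout that $n$ exceeds such a constant.

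*Load thresholds:* Let

$$
\varphi(y)=y+(1-y)\ln(1-y),\qquad \lambda_d=\inf_{0<y\le1}\frac{\varphi(y)}{y^d}.
$$

The function $\varphi$ is convex and increasing, with $\varphi'(y)=-\ln(1-y)$, $\varphi(y)\ge y^2/2$ and $\varphi(1)=1$. We have $\lambda_1=0$, $\lambda_2=1/2$ and $\lambda_d\uparrow1$. For $d\ge2$, these are the load thresholds of cuckoo hashing with $d$ choices [11].

## III. Average AoI Analysis

This section proves the lower bounds. Fix any policy with finite excess $\mathcal E$.

*Reduction to a window:* Let $\eta\le\min\{1/2,1/(4\lambda)\}$ be a positive constant and put $h=\lfloor\eta n\rfloor$. An update generated in slot $g>h$ is *isolated* if its node generates no other update in $[g-h,g+h]$. It then satisfies $Y_u\ge h$ and $Z_u\ge\min\{T_u,h\}$.

Consider a window $(s,s+B]$ with $s\ge h$ and $B\le h$. Each node has at most one isolated update in it. It has one with probability $p=B\alpha(1-\alpha)^{2h}$, and

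$$
(1-2\lambda\eta)\lambda B\le np\le\lambda B. \tag{1}
$$

**Lemma 1.** *Put $F=2\mathcal E/\eta\ge1$. For every integer $1\le B\le h$, there are a window of length $B$ and a value of the seed such that, given this seed,*

$$
\mathbb E\,\#\{u\text{ isolated in the window}:T_u\ge x\}\le BF/x\qquad(0<x\le h). \tag{2}
$$

*Proof.* An isolated update contributes at least $h\min\{T_u,h\}$ to the accumulated gain. Partition time into windows of length $B$. The infimum over windows of $\mathbb E\sum_u\min\{T_u,h\}$ is then at most $n\bar RB/h<BF$. Choose a window and a seed for which this expectation is at most $BF$, and apply Markov's inequality. ∎

We condition on this seed and number the slots from $s$. By monotonicity, we may remove all updates except the isolated ones in the window. Whether a node has such an update, and its pattern, depend only on that node's arrivals and erasures. They are therefore *independent across nodes*. This is the only consequence of the absence of feedback that we use, apart from the independence of erasures and transmissions.

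*Erasures:* With probability at least $\varepsilon^k$, all copies of an update are erased. Taking $x=h$ in (2) gives $np\,\varepsilon^k\le BF/h$. Together with $\mathcal E\ge1/2$, this yields

$$
\mathcal E=\Omega(1+n\varepsilon^k). \tag{3}
$$

*Overload:* Let $\lambda>1$ and $B=h$. The first $N=B+\lceil\eta B\rceil$ slots decode at most $N$ updates. For small $\eta$, (1) shows that at least $cB$ updates remain on average, each with $T_u\ge\eta B$. Hence (2) gives $\mathcal E=\Omega(n)$.

*Plain receiver:* Take $B=\lfloor\beta n\rfloor$ for a small constant $\beta\le\eta$, and restrict patterns to the first $N=2B$ slots. We show that at least $cB$ updates are undecoded on average at the end of these slots. Then (2) with $x=B$ gives $\mathcal E=\Omega(n)$ for every budget.

Let $G_v$ be the mean number of copies in slot $v$, and put $\gamma=\lambda/16$, so that $np\ge4\gamma N$. Call a slot *quiet* if $G_v<\gamma$, *heavy* if $G_v>G$, and *medium* otherwise. We set aside three kinds of updates:

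- Those that use a quiet slot. Their mean number is at most $\gamma N$.
- Those that use more than $m$ medium slots. Their mean number is at most $GN/m$.
- Those for which $\sum e^{-(G_v-1)/2}>1/8$, the sum being over their heavy slots. Their mean number is at most $8N\sup_{x>G}xe^{-(x-1)/2}$.

Choose the constants $G$ and then $m$ so that each bound is at most $\gamma N$. At least $\gamma N$ updates remain on average. Fix the node and the pattern $S$ of one of them.

Color the other nodes independently: with color $0$ with probability $1/2$, and with color $v$ with probability $1/(2m)$ for each medium $v\in S$. A heavy slot is missed by all nodes of color $0$ with probability at most $e^{-(G_v-1)/2}$. By Markov's inequality, with probability at least $3/4$ the coloring is such that these nodes hit all heavy slots of $S$ with conditional probability at least $1/2$.

For a medium $v$, consider the load that color $v$ puts on slot $v$. Over the coloring, it has mean at least $(\gamma-p)/(2m)$ and variance at most $pG$. Since $p\le\lambda\beta$, Chebyshev's inequality shows that for small $\beta$ all these loads exceed $\gamma/(8m)$ with probability at least $1/2$.

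Fix a coloring with both properties. Different colors act independently, so every slot of $S$ is hit with probability at least $\frac12(1-e^{-\gamma/(8m)})^m$. This proves the claim.

*Number of early copies:* For the rest of the section, let $\varepsilon=0$ and $\lambda_{d-1}<\lambda<1$, and consider the SIC receiver. The *deficiency* of a family of packets is its size minus the size of a maximum matching of packets to distinct slots of their patterns. A slot decodes at most one packet, so SIC leaves at least this many packets undecoded. Adding or removing a packet changes the deficiency by at most one.

We need the following tool for arbitrary pattern distributions. Its proof is an adaptive interpolation in the spirit of [17].

**Lemma 2.** *For each subset $e$ of a set of $N$ slots, let there be an independent Poisson number of packets with pattern $e$, of mean $\mu_e$. For every $y\in[0,1]$, the mean deficiency is at least $\sum_e\mu_ey^{|e|}-N\varphi(y)$.*

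*Proof.* Call a slot *saturated* if every maximum matching uses it. A new packet raises the deficiency exactly when all its slots are saturated. Matchable sets of packets form a matroid, whose rank is submodular. Hence a saturated slot stays saturated when packets are added.

Let $\Psi(t,\omega)$ be the mean deficiency when the means are $t\mu_e$ and each slot $v$ receives an additional Poisson number, of mean $\omega_v\ge0$, of packets with pattern $\{v\}$. Let $z_v(t,\omega)$ be the probability that $v$ is saturated, and put $H(z)=\sum_e\mu_e\prod_{v\in e}z_v$. Differentiating the Poisson expectations and using the Harris inequality [18], we get

$$
\partial_{\omega_v}\Psi=z_v,\qquad 
\partial_t\Psi=\sum_e\mu_e\,\mathbb P\{\text{all slots of }e\text{ are saturated}\}\ge H(z).
$$

Let $\mathbf y=(y,\dots,y)$. Write $H(z)-H(\mathbf y)=b(z)\cdot(z-\mathbf y)$, where $b(z)\ge0$ is the average of $\nabla H$ on the segment from $\mathbf y$ to $z$. Solve $\omega'(t)=-b(z(t,\omega(t)))$ backwards from $\omega(1)=0$. The field is smooth and bounded, so the solution exists on $[0,1]$, and it is nonnegative. Along it,

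$$
\frac{d}{dt}\big[\Psi(t,\omega)-\mathbf y\cdot\omega\big]\ge H(z)-b(z)\cdot(z-\mathbf y)=H(\mathbf y).
$$

Finally, $\Psi(0,\omega)-\mathbf y\cdot\omega=\sum_v[(1-y)\omega_v-1+e^{-\omega_v}]\ge-N\varphi(y)$. Integration over $t$ completes the proof. ∎

Since $\lambda>\lambda_{d-1}$, we can choose $y$ with $2\kappa:=\lambda y^{d-1}-\varphi(y)>0$. Set

$$
\eta=\frac{\kappa}{3+3\lambda^2},\qquad B=\lceil F/\eta^2\rceil=\Theta(\mathcal E).
$$

If $B>h$, then $\mathcal E=\Omega(n)$ and we are done. Otherwise apply Lemma 1, and restrict patterns to the first $N=B+\lceil\eta B\rceil\le(1+2\eta)B$ slots. By (2), the mean number of updates undecoded after these slots is at most $F/\eta\le\eta B$.

Replace the Bernoulli($p$) number of updates of each node by a Poisson($p$) number, with independent patterns of the same law. The two numbers can be coupled to differ by at most $p^2$ in mean. The mean deficiency therefore changes by at most $np^2\le\lambda^2\eta B$. If $m$ is the mean number of updates with at least $d$ copies in these slots, Lemma 2 gives

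$$
\eta B\ge(np-m)y^{d-1}-(1+2\eta)B\varphi(y)-\lambda^2\eta B.
$$

With (1), this implies

$$
m\ge\big[2\kappa-(3+3\lambda^2)\eta\big]B=\kappa B. \tag{4}
$$

For $k<d$ this is impossible, so $\mathcal E=\Omega(n)$.

*Timing of the later copies:* Let $k\ge d$ and fix an integer $\Gamma>128/\kappa^2$. Define deadlines and their products by

$$
x_1=\dots=x_d=2B,\qquad P_j=x_1\cdots x_j,\qquad x_{j+1}=\Gamma4^{j-d}P_j\quad(j\ge d).
$$

Let $m_j$ be the mean number of updates whose $l$-th copy is sent by slot $x_l$ for every $l\le j$. Then $m_d\ge\kappa B$ by (4), and $m_{k+1}=0$. So for some $j\in[d,k]$,

$$
b:=m_j-m_{j+1}\ge\kappa B\,2^{d-j-1}.
$$

The updates counted by $b$ have exactly $j$ copies in the first $x_{j+1}$ slots, forming one of at most $P_j$ patterns. Two of them with the same pattern are *twins*. Twins form a stopping set until slot $x_{j+1}$, so both have $T_u\ge x_{j+1}/2$.

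Suppose that $x_{j+1}\le h$, and put $q=b/(2P_j)\le1$. Patterns used by at least $q$ of these updates on average account for at least $b/2$ of them. A single node contributes at most $p$ to any pattern, and

$$
p\le\frac Bn\le\frac{\kappa\Gamma B}{8x_{j+1}}\le\frac q2 .
$$

By independence, an update with such a pattern has a twin with probability at least $1-e^{-q/2}\ge q/4$. The mean number of updates with a twin is thus at least

$$
\frac{b^2}{16P_j}\ge\frac{\kappa^2\Gamma B^2}{64\,x_{j+1}}>\frac{2BF}{x_{j+1}},
$$

which contradicts (2). Therefore $h<x_{j+1}\le x_{k+1}$.

The numbers $4x_{j+1}$ are squared at each step $j\ge d$, so $4x_{k+1}=(4\Gamma(2B)^d)^{2^{k-d}}$. It follows that $4\Gamma(2B)^d\ge(\eta/2)\,n^{2^{d-k}}$, that is,

$$
\mathcal E=\Omega\big(n^{1/(d\,2^{k-d})}\big). \tag{5}
$$

## IV. Minimum AoI under Multi-Scale Access Policies

Sending each update once, on arrival, gives $\bar\Delta=\frac12+[\alpha(1-\varepsilon)(1-\alpha(1-\varepsilon))^{n-1}]^{-1}$ with the plain receiver [1]. Thus $\mathcal E=O(n)$ is always achievable. We now match the smaller bounds with SIC. The policies use the common slot index but no identities or shared randomness.

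*Slot hierarchy:* Fix constants $\lambda'>\lambda$, $\rho$ and an integer $\nu\ge1$ with $\lambda'/(1-2^{-\nu})<\rho$. We require $\rho<\lambda_d$ if $\varepsilon=0$, and $\rho<1$ if $\varepsilon>0$.

A slot has *level* $0$ if its index is not divisible by $2^\nu$. It has level $j\ge1$ if its index is divisible by $2^{\nu+j-1}$ but not by $2^{\nu+j}$.

Choose powers of two $D=W_0\le W_1\le\dots\le W_J$ with $W_j\ge2^{\nu+j}$. For each $j$, cut time into *$j$-blocks* of $W_j$ slots. The $0$-blocks are called *frames*. For $j\ge1$, a $j$-block has $M_j=2^{-\nu-j}W_j$ slots of level $j$.

An update generated in a $j$-block sends its level-$j$ copies in level-$j$ slots of the next $j$-block. All these slots are drawn at generation, independently across levels and updates. An update is *withheld*, and never sent, if it draws a slot already drawn by an earlier update of its node. This can only happen within one $J$-block.

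We bound the performance of the gateway by that of a weaker, staged decoder.

- Stage $0$ runs SIC on the level-$0$ copies of each frame's updates.
- Stage $j\ge1$ considers the updates of a $j$-block that are left after stage $j-1$. It decodes those with an unerased level-$j$ copy in a slot drawn by no other update left. It then repeats stage $0$.

Stage $j$ can be completed within $2W_j$ slots of an update's generation. This decoder is also monotone.

For large $n$, the arrivals are dominated by a Poisson process of rate $\lambda'$. In this Poisson system, with nothing withheld, let $X_j$ be the number of packets of a given frame left after stage $j$. Its law is the same for all frames. By the Mecke formula [18], $\ell_j=\mathbb E X_j/(\lambda'D)$ is the probability that an added packet is left. By monotonicity, $\ell_j$ bounds the same probability for an actual update.

**Lemma 3.** *Suppose that $W_J\le n$, that $\ell_J\le1/4$, and that each update is withheld with probability at most $\pi$. Then*

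$$
\mathcal E=O\Big(D+\sum_{j=1}^J\ell_{j-1}W_j+n\ell_J+\pi W_J\Big).
$$

*Proof.* Run the staged decoder on all updates, including withheld ones. Call an update *delivered* if it is decoded there and is not withheld. The gateway decodes it no later. Write $W=W_J\le1/\alpha$. The contents of different $J$-blocks are i.i.d.

Fix a node. Its first update in a block is never withheld. A block therefore contains a delivered update of the node with probability at least $1-(1-\alpha)^W-\alpha W\ell_J\ge\alpha W/4$.

Fix a block. Let $V^-$ be the time from the node's last earlier update to the start of the block. Let $V^+$ be the time from the end of the block until decoding is complete for the next block that contains a delivered update of the node. These variables are independent of each other and of the block, with $\mathbb EV^-\le1/\alpha$ and $\mathbb EV^+\le5/\alpha$.

Every update of the block has $Y_u\le W+V^-$ and $Z_u\le W+V^+$. If it is delivered at stage $j$, then $Z_u\le2W_j$. If it is withheld, then $Y_u\le W$. Summing $Y_uZ_u$ over the updates, of which there are $\alpha W$ on average, and dividing by $W$ gives

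$$
\bar R\le4D+4\sum_{j=1}^J\ell_{j-1}W_j+12\,\ell_J/\alpha+6\pi W.\qquad∎
$$

*Level-0 copies:* Arrange the level-$0$ slots of a frame in $L+w-1$ sections of $M_0=\lfloor(1-2^{-\nu})D/(L+w-1)\rfloor$ slots. An update picks a position $a\in\{1,\dots,L\}$ uniformly. It then draws $d$ slots independently and uniformly from sections $a,\dots,a+w-1$. A slot drawn twice is used once.

**Lemma 4.** *(a) If $\varepsilon=0$ and $\rho<\lambda_d$, there are $w,L,C$ such that, for all large $D$ and all integers $m\ge1$,*
$$\mathbb EX_0^m\le C^m\,m!\,D^{2-d}.$$
*(b) If $\varepsilon>0$ and $\rho<1$, then for every $\xi>0$ there are $d,w,L$ such that $\ell_0\le\xi$ for all large $D$.*

*Proof.* Given $w$, take $L$ and then $D$ so large that each position receives at most $\rho M_0$ packets on average. By monotonicity, we may assume equality.

As $D\to\infty$, neighborhoods of fixed depth converge to a multitype Poisson tree. Density evolution [19] therefore describes any fixed number of SIC rounds. Let $y_b$ be the probability that a slot of section $b$ is blocked, and $f_a$ the probability that a copy from position $a$ fails. As the number of rounds grows, they decrease to the largest solution of

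$$
-\ln(1-y_b)=(1-\varepsilon)\frac{\rho d}{w}\sum_{\substack{b-w<a\le b\\1\le a\le L}}f_a^{d-1},\qquad 
f_a=\varepsilon+\frac{1-\varepsilon}{w}\sum_{b=a}^{a+w-1}y_b .
$$

A packet at position $a$ is left with probability $f_a^d$.

Dropping the restriction $a\le L$ can only increase this solution. Iteration from $y_b=1$ then shows that $y_b$ and $f_a$ are nondecreasing, with limits $y_\infty$ and $f_\infty$. Put $y_0=0$ and define $f_0$ by the formula above. Convexity of $\varphi$ gives

$$
\varphi(y_\infty)\le\sum_{b\ge1}\varphi'(y_b)(y_b-y_{b-1})
=\rho d\sum_{a\ge1}f_a^{d-1}(f_a-f_{a-1})\le\rho f_\infty^d+\frac{\rho d}{w}. \tag{6}
$$

The last step bounds an upper Riemann sum of mesh at most $1/w$.

For (b), take $w\ge2d/(1-\rho)$. Then $\varphi(y_\infty)\le(1+\rho)/2$, so $f_\infty$ is bounded away from $1$ uniformly in $d$. Hence $f_\infty^d\to0$ as $d\to\infty$, which proves (b).

For (a), the fixed-point equation gives $y_\infty\le\rho d\,y_\infty^{d-1}$. If $d=2$, this forces $y_\infty=0$, and we take $w=L=1$. If $d\ge3$, it forces $y_\infty=0$ or $y_\infty\ge1/d$. Since (6) implies $(\lambda_d-\rho)y_\infty^d\le\rho d/w$, a large $w$ excludes the second case.

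Thus, for any $\delta>0$, a fixed number of rounds leaves at most $\delta D/4$ packets on average. At most $\delta D/2$ are left if slots holding more than a large constant number of copies are ignored. For this weakened decoder, one packet affects the fate of only boundedly many others. McDiarmid's inequality, conditionally on the number of packets, and a Poisson tail bound now give

$$
\mathbb P\{X_0>\delta D\}\le e^{-cD}. \tag{7}
$$

It remains to count small stopping sets. They have size $s\ge2$, and among their $ds$ draws no slot appears exactly once. Put $N=(L+w-1)M_0$ and $K=(L+w-1)/w$. For every $x>0$, this event has probability at most

$$
(K/N)^{ds}\,(ds)!\,x^{-ds}(e^x-x)^N .
$$

The mean number of $s$-sets of packets is at most $(e\rho N/s)^s$. Take $x=\sqrt{ds/N}$, and use $e^x-x\le\exp(x^2e^x/2)$ and Stirling's formula. We obtain

$$
\mathbb P\{X_0=s\}\le e\sqrt{ds}\,\Big[\rho dK^d\,e^{1-d+de^x/2}\,(ds/N)^{d/2-1}\Big]^s .
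$$

For $d=2$ the bracket is $2\rho e^{e^x-1}$. For $d\ge3$ and $s\le D$ it is $O((s/D)^{d/2-1})$. In both cases, for small $\delta$,

$$
\mathbb P\{X_0=s\}\le CD^{2-d}e^{-cs}\qquad(2\le s\le\delta D).
$$

By (7) and the Poisson tail of the number of packets, the same bound holds for $s>\delta D$ with other constants. Summing over $s$ proves (a). ∎

*Policy for the pure collision channel:* Let $\varepsilon=0$, $\lambda<\lambda_d$ and $k\ge d$. Each update sends its level-$0$ copies and one uniformly placed copy at each level $1,\dots,J$.

Fix a large constant $\Gamma$. Let $J$ be the largest integer in $[0,k-d]$ with $n^{2^{-J}}\ge\Gamma^4$. Put $W_{J+1}=n$. Define $W_J,\dots,W_1$ and $D$, in this order, as the least powers of two with

$$
\gamma_{j+1}:=\frac{W_j^2}{W_{j+1}}\ge\Gamma^{(j+1)^2}\quad(1\le j\le J),\qquad 
\gamma_1:=\frac{D^d}{W_1}\ge\Gamma .
$$

Then $W_j\ge n^{2^{j-J-1}}\ge\Gamma^{2^{j+1}}$ for $j\ge1$. It follows that the lengths are increasing, that $W_j\ge2^{\nu+j}$, and that $D$ is large enough for Lemma 4.

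Unrolling $\ln W_j\le\frac12\ln W_{j+1}+\ln2+\frac12(j+1)^2\ln\Gamma$ gives $W_1=O(n^{2^{-J}})$. If $J<k-d$, then $n^{2^{-J}}<\Gamma^8$. In either case,

$$
D=O\big(n^{1/(d\,2^{k-d})}\big). \tag{8}
$$

**Lemma 5.** *If $\Gamma$ is large enough, then $W_{j+1}\,\mathbb EX_j^2\le2^{-j}D^2$ for $0\le j\le J$.*

*Proof.* The case $j=0$ follows from Lemma 4(a). Assume the claim for all indices below $j$. After stage $j-1$, let $N'$ packets be left in the $(j-1)$-block of the given frame, and $N''$ in the rest of its $j$-block.

Stage $j$ ends with SIC on level $0$, so it never leaves exactly one packet in a frame. If $X_j>0$, then *two* of the frame's $X_{j-1}$ packets must have blocked level-$j$ copies. Either they drew the same slot, or each hit a slot drawn by another packet. For a given pair, the conditional probability of this is at most $1/M_j+(N'+N'')^2/M_j^2$. Hence, for $m\ge1$,

$$
\mathbb EX_j^m\le\mathbb E\Big[X_{j-1}^{m+2}\Big(\frac1{2M_j}+\frac{N'^2+N''^2}{M_j^2}\Big)\Big]. \tag{9}
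$$

The count $N'$ is a sum of $W_{j-1}/D$ variables distributed as $X_{j-1}$. Hölder's inequality gives

$$
\mathbb E[X_{j-1}^{m+2}N'^2]\le W_{j-1}^2\,\mathbb EX_{j-1}^{m+4},\qquad 
\mathbb EN'^2\le(W_{j-1}/D)^2\,\mathbb EX_{j-1}^2 .
$$

The count $N''$ is independent of $X_{j-1}$ and is a sum of fewer than $W_j/W_{j-1}$ independent copies of $N'$. By the induction hypothesis,

$$
\mathbb EN''^2\le\Big(\frac{W_j\,\mathbb EX_{j-1}}D\Big)^2+\frac{W_jW_{j-1}\,\mathbb EX_{j-1}^2}{D^2}\le D^2+W_{j-1}\le2W_{j-1}^2 .
$$

Since $W_{j-1}^2\le\gamma_jW_j$, (9) becomes

$$
\mathbb EX_j^m\le4^{\nu+j+1}\,\frac{\gamma_j}{W_j}\,\mathbb EX_{j-1}^{m+4}.
$$

The same inequality holds at all earlier stages. The definition of the $\gamma_i$ gives $\prod_{i=1}^j(\gamma_i/W_i)=D^d/(\gamma_{j+1}W_{j+1})$. Iterating and applying Lemma 4(a) with $m=4j+2$, we find

$$
W_{j+1}\,\mathbb EX_j^2\le D^2\,\frac{C^{4j+2}(4j+2)!\;4^{j(\nu+j+1)}}{\Gamma^{(j+1)^2}} .
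$$

The numerator is $e^{O((j+1)^2)}$, so a single choice of $\Gamma$ works for all $j$. ∎

Lemma 5 gives $\ell_jW_{j+1}\le2^{-j}D/\lambda'$. In particular $n\ell_J=O(D)$, and $\ell_J\le1/4$ because $D=O(\sqrt n)$.

An update conflicts with an earlier one of its node with probability $O(\alpha)$ at level $0$, and at most $\alpha W_j/M_j$ at level $j$. Thus $\pi=O(2^J/n)$. For $J\ge1$ we have $W_J\le2\Gamma^{(J+1)^2/2}\sqrt n$ and $n\ge\Gamma^{2^{J+2}}$, so $\pi W_J=O(1)$. For $J=0$, trivially $\pi W_J\le D$. Lemma 3 now gives $\mathcal E=O(D)$, and (8) matches (5).

*Policy for the erasure channel:* Let $\varepsilon>0$ and $\lambda<1$. Choose constants in the following order:

1. an integer $A$ with $\varepsilon^A\le2^{-32}$;
2. $\zeta=\varepsilon/(2^{\nu+2}A^2)$ and $\xi=\zeta/64$;
3. $d,w,L$ and a large $D$, from Lemma 4(b);
4. a large power of two $Q$, which defines $W_j=Q\,256^j\,W_{j-1}$.

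Put $k'=\min\{k,\lceil\ln n/\ln(1/\varepsilon)\rceil\}$. If $k'\le d$, then $n\varepsilon^k=\Omega(n)$ and a single transmission suffices.

Otherwise, send $r_j=Aj$ copies at level $j$, truncating the last level $J$ so that $d+k_J=k'$. Here $k_j=r_1+\dots+r_j$ and $k_0=0$. The level-$j$ copies are placed uniformly, one in each of $r_j$ disjoint groups of $\lfloor M_j/r_j\rfloor$ slots.

We show by induction that $\ell_j\le4\xi\varepsilon^{k_j}$. Let $N$ packets be left in a $j$-block after stage $j-1$. The hypothesis gives $\ell_{j-1}\le\zeta8^{-j}/2$. The ratio $N/W_j$ is an average of $Q\,256^j$ i.i.d. variables of mean $\lambda'\ell_{j-1}$. Each is dominated by a Poisson($W_{j-1}$) variable divided by $W_{j-1}$, so they are uniformly subexponential. Bernstein's inequality gives

$$
\mathbb P\{N>\zeta8^{-j}W_j\}\le\exp(-c\,Q\zeta^24^j).
$$

Outside this event, condition on the draws of the other packets. The level-$j$ copies of a packet then fail independently, each with probability at most $\varepsilon+\delta_j$, where $\delta_j=2^{\nu+1}\zeta Aj\,4^{-j}$. On the event itself we use the Cauchy–Schwarz inequality. For large $Q$,

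$$
\ell_j\le(\varepsilon+\delta_j)^{r_j}\ell_{j-1}+\frac2{\lambda'}e^{-cQ\zeta^24^j/2}
\le(\varepsilon+\delta_j)^{r_j}\ell_{j-1}+\xi2^{-j}\varepsilon^{k_j}.
$$

Since $\sum_jr_j\delta_j/\varepsilon\le1/2$, iteration gives $\ell_j/\varepsilon^{k_j}\le e^{1/2}\cdot2\xi\le4\xi$. This closes the induction.

Finally, $W_j=DQ^j2^{4j(j+1)}=O(\varepsilon^{-k_{j-1}/2})$. Hence $\sum_j\ell_{j-1}W_j=O(1)$ and $W_J=O(\sqrt n)$. Also $\pi\le\alpha W_J$, so $\pi W_J=O(1)$. Lemma 3 gives $\mathcal E=O(1+n\varepsilon^k)$, which matches (3).

Together with Section III, this proves our main result.

**Theorem 1.** *Let $\mathcal E^*$ be the infimum of $\bar\Delta-n/\lambda$ over all feedback-free policies with budget $k$. The following estimates hold for all $k\ge1$ and $n\ge n_0$. The threshold $n_0$ and the implied constants depend only on $\lambda$ and $\varepsilon$.*

*(i) For the SIC receiver with $\varepsilon=0$ and $\lambda_{d-1}<\lambda<\lambda_d$, where $d\ge2$,*

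$$
\mathcal E^*=\begin{cases}\Theta(n),&k<d,\\[2pt] \Theta\big(n^{1/(d\,2^{k-d})}\big),&k\ge d.\end{cases}
$$

*(ii) For the SIC receiver with $0<\varepsilon<1$ and $\lambda<1$, $\ \mathcal E^*=\Theta(1+n\varepsilon^k)$.*

*(iii) For the plain receiver with any $\lambda>0$, and for the SIC receiver with $\lambda>1$, $\ \mathcal E^*=\Theta(n)$ for each $\varepsilon\in[0,1)$.*

## V. Discussion and Results

The table lists the exponent of $n$ in Theorem 1(i). Thresholds are rounded.

| Load $\lambda$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|---|
| $(0,\ 0.5)$ | 1 | 1/2 | 1/4 | 1/8 | 1/16 | 1/32 |
| $(0.5,\ 0.9179)$ | 1 | 1 | 1/3 | 1/6 | 1/12 | 1/24 |
| $(0.9179,\ 0.9768)$ | 1 | 1 | 1 | 1/4 | 1/8 | 1/16 |

*Observation 1:* With SIC, blind repetition can replace feedback. No policy, with or without feedback, has excess below $1/2$. In case (i), bounded excess is achievable exactly when $k\ge\log_2\log n-O(1)$. In case (ii), it is achievable exactly when $k\ge\ln n/\ln(1/\varepsilon)-O(1)$. Beyond these budgets, feedback can save only a bounded number of slots. Without SIC, no budget and no feedback-free schedule brings the excess below order $n$.

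*Observation 2:* SIC reverses the roles of the two channels in [1]. For the two-parameter policies studied there, only erasures justify a repetition. With SIC, a repetition is worth most on the pure collision channel, where it takes a square root of the excess. Under erasures it gains only a constant factor.

*Observation 3:* The copies must use different time scales. Suppose that $k$ is fixed and all copies are placed uniformly in the next frame of $D$ slots. Updates then wait for a time of order $D$, and a fraction of order at least $D^{1-k}$ have a twin. By Lemma 1, the excess is $\Omega(n^{1/k})$. For $k>d$, Theorem 1(i) gives a strictly smaller exponent. The reason is that a late copy is needed only by the few updates still undecoded. All other late copies are cancelled, so they cost neither delay nor interference.

*Observation 4:* The theorem has limits. It assumes ideal cancellation with memory and a hard budget per update. Our policies need a common slot index and knowledge of $n$, $\lambda$ and $\varepsilon$. For the SIC receiver, the order is left open at $\lambda=1$ and, without erasures, at $\lambda=\lambda_d$. The constants are large and have not been optimized. When the excess is $o(n)$, it is a lower-order term of the total age $n/\lambda+\mathcal E$.

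## VI. Conclusions

We determined the order of the minimum excess age with at most $k$ copies per update and no feedback, over all access policies and apart from critical loads. Without cancellation, the excess is linear in the number of nodes. With ideal cancellation, a load below one and erasures, it decays geometrically in $k$. With ideal cancellation and no erasures, $d$ copies are needed to carry the load, and every further copy halves the exponent of the excess. It remains open whether the same laws hold without a common slot index, and how they change when only the average number of copies is limited.

## References

[1] A. Munari, "On the value of retransmissions for age of information in random access networks without feedback," arXiv:2205.15077, 2022.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] Y. Zhu, Y. Lin, Y.-H. Lo, K. W. Shum, and Y. Zhang, "Age of information in random access channels without feedback," arXiv:2612.03090, 2026.

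[4] E. Casini, R. De Gaudenzi, and O. del Rio Herrero, "Contention resolution diversity slotted ALOHA (CRDSA): An enhanced random access scheme for satellite access packet networks," *IEEE Trans. Wireless Commun.*, 2007.

[5] G. Liva, "Graph-based analysis and optimization of contention resolution diversity slotted ALOHA," *IEEE Trans. Commun.*, 2011.

[6] A. Munari, "Modern random access: An age of information perspective on irregular repetition slotted ALOHA," *IEEE Trans. Commun.*, 2021.

[7] S. Saha, V. B. Sukumaran, and C. R. Murthy, "On the minimum average age of information in IRSA for grant-free mMTC," *IEEE J. Sel. Areas Commun.*, 2021.

[8] H. Asgari, A. Munari, and G. Liva, "Age of information for frame asynchronous coded slotted ALOHA," mediaTUM document 1736900.

[9] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, 2011.

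[10] G. Liva, E. Paolini, M. Lentmaier, and M. Chiani, "Spatially-coupled random access on graphs," in *Proc. IEEE ISIT*, 2012.

[11] S. Walzer, "Peeling close to the orientability threshold – spatial coupling in hashing-based data structures," in *Proc. ACM-SIAM SODA*, 2021.

[12] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, 2014.

[13] M. Ivanov, F. Brännström, A. Graell i Amat, and P. Popovski, "Error floor analysis of coded slotted ALOHA over packet erasure channels," *IEEE Commun. Lett.*, 2015.

[14] A. Z. Broder and A. R. Karlin, "Multilevel adaptive hashing," in *Proc. ACM-SIAM SODA*, 1990.

[15] M. Adler, S. Chakrabarti, M. Mitzenmacher, and L. Rasmussen, "Parallel randomized load balancing," *Random Struct. Algorithms*, 1998.

[16] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," *IEEE Trans. Inf. Theory*, 2022.

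[17] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, 2019.

[18] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[19] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge Univ. Press, 2008.
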